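# The Query Complexity of Error-Free Tradeoff Resolution in Qualitative Probabilistic Networks of Bounded In-Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

When the signs in a qualitative probabilistic network leave the effect of a decision ambiguous, some of the underlying probabilities must be consulted. We determine how many rows of the probability tables an error-free method must read in the worst case. Consider $n$-node networks of bounded in-degree, without evidence, in which a binary root decision changes the probability of a binary target by at least $\varepsilon$, where $\varepsilon\le 1/4$. Let $s$ bound the number of joint states of the decision and of all nodes that have a non-positive outgoing arc. For large $n$, the number of rows that is necessary and sufficient is

$$\Bigl(1+\frac{s\log n}{\varepsilon\sqrt n}\Bigr)^{\Theta(n)},$$

when the other nodes may have arbitrarily many states. For fixed $s$ and $\varepsilon$ this is $n^{\Theta(\sqrt n)}$. The upper bound is attained by the state-space abstraction of Liu and Wellman, combined with case splitting. The lower bound holds for every method that never errs, in networks with two parents per node and at most two negative arcs. Our bounds count rows read and place no limit on computation time.

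## 1 Introduction

One attraction of qualitative models is the hope that a decision can be justified from the signs of influences and only a few numbers. Liu and Wellman (1998a) pursue this hope for *tradeoffs*, in which a decision acts on a target along paths of opposite sign. They bring in numerical information gradually, by marginalizing nodes or by refining a coarse version of each state space, and stop once the sign of the net influence is certain. They also show that the task is NP-hard, and leave a theoretical assessment of both methods to later work.

Hardness of computation does not tell us how many of the numbers are needed. That question matters whenever a conditional distribution has to be elicited, measured, or obtained from a simulator. It is most pressing when variables have many states, which is the situation that state-space abstraction was designed for. The abstraction bounds are known to tighten under refinement (Liu & Wellman 1998b), but this leaves open how far refinement must go, and whether a different method could stop much earlier.

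We answer both questions in the worst case, for a binary root decision and a binary target in a network of bounded in-degree without evidence. Suppose first that the net influence is bounded away from zero and that all non-positive arcs leave the decision node. Then abstraction can always resolve the tradeoff after reading $n^{O(\sqrt n)}$ rows, however large the tables are. On the other hand, we construct a network with one negative arc in which every set of rows that determines the answer has size $n^{\Omega(\sqrt n)}$. No error-free method can therefore improve on abstraction by more than a constant factor in the exponent.

The same analysis gives the cost of further competing influences. With $t$ negative arcs, each leaving a binary node, the answer is $n^{\Theta(2^t\sqrt n)}$ as long as $2^t=O(\sqrt n/\log n)$. In this range the information required is doubly exponential in $t$.

Section 2 defines the cost measure and states the main theorem. Section 3 analyzes abstraction, and Section 4 constructs the hard networks. Section 5 draws some consequences, and the last section compares our results and techniques with earlier work.

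## 2 Qualitative probabilistic networks

### 2.1 Signs and switches

A qualitative probabilistic network (QPN) is a directed acyclic graph whose nodes have finite, totally ordered state spaces and whose arcs carry the signs $+$, $-$, or $?$ (Wellman 1990). A *quantification* assigns to each node $v$, and each configuration $\boldsymbol{pa}$ of its parents, a cumulative distribution function $F_v(\cdot\mid\boldsymbol{pa})$. We call this distribution a *row*.

The rows must respect the signs. If the arc from $w$ to $v$ is positive, then for every $x$ the value $F_v(x\mid\boldsymbol{pa})$ is nonincreasing in the state of $w$ when the other parents are held fixed. For a negative arc it is nondecreasing. The sign $?$ imposes no constraint. A network is *positive* if all its arcs are.

Throughout, the decision $D$ is a binary root, the target $T$ is a binary node without children, and no other variable is observed. The *net influence* is

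$$I=\Pr(T=1\mid D=1)-\Pr(T=1\mid D=0).$$

**Definition 1** *A node is a switch if it is $D$ or has an outgoing arc that is not positive. The switch size of a QPN is the product of the numbers of states of its switches.*

### 2.2 The cost of resolution

A procedure is given the QPN. It may ask for rows of the quantification, one at a time and adaptively, and may compute without limit between requests. Sign propagation, node reduction, state-space abstraction, and all combinations of them are procedures of this kind.

**Definition 2** *$Q_\Delta(n,s,\varepsilon)$ is the least $q$ with the following property. For every QPN with at most $n$ nodes, in-degree at most $\Delta$, and switch size at most $s$, some deterministic procedure finds the sign of $I$ in every quantification with $|I|\ge\varepsilon$, reading at most $q$ rows.*

Only the switches have restricted state spaces in this definition, so the tables may be arbitrarily large.

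### 2.3 Query complexity of tradeoff resolution

Logarithms are to base 2.

**Theorem 1** *There are absolute constants $c_1,c_2,n_0>0$ such that, for all integers $n\ge n_0$, $\Delta\ge2$, $s\ge2$, and all $0<\varepsilon\le1/4$,*

$$(1+\lambda)^{c_1n}\le Q_\Delta(n,s,\varepsilon)\le(1+\lambda)^{c_2\Delta n},\qquad\text{where }\lambda=\frac{s\log n}{\varepsilon\sqrt n}.$$

For fixed $\Delta$ and $\lambda=O(1)$, both sides are $n^{\Theta(s\sqrt n/\varepsilon)}$. We prove the upper bound in Section 3 and the lower bound in Section 4.

## 3 State-space abstraction

### 3.1 Bounding a positive network

Fix a quantified positive network with at most $n$ nodes. For $y\in[0,1]$ let

$$f_v(\boldsymbol{pa},y)=\min\{x:F_v(x\mid\boldsymbol{pa})\ge y\}.$$

This function is nondecreasing in every argument. For $u\in[0,1]^n$ define, in ancestral order, $X_v(u)=f_v(X_{\mathrm{pa}(v)}(u),u_v)$. Each $X_v$ is nondecreasing in $u$. If $U$ is uniform on $[0,1]^n$, the variables $X_v(U)$ have the joint distribution of the network.

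A *superstate* is an interval of states. The following algorithm represents each superstate by its least element.

**Algorithm 1** *LowerPass($\delta$). Process the nodes $v$ in ancestral order.*

1. *Read the row of $v$ for every combination of representatives of its parents.*
2. *Put $Z_v(u)=f_v(\underline X_{\mathrm{pa}(v)}(u),u_v)$, and compute the distribution of $Z_v(U)$.*
3. *Scan the states of $v$ upward. A state of probability greater than $\delta$ becomes a superstate by itself. Group the other states greedily into maximal intervals of probability at most $\delta$.*
4. *Let $\underline X_v(u)$ be the least state of the superstate containing $Z_v(u)$.*

UpperPass($\delta$) uses greatest states instead and produces functions $\overline X_v$. On positive arcs these two passes are the weakening and strengthening operations of the *dominance policy* (Liu & Wellman 1998a; 1998b). Step 3 is in the spirit of the rule of splitting the most probable superstate (Wellman & Liu 1994).

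By induction, $\underline X_v\le X_v\le\overline X_v$ everywhere, and both bounding functions are determined by the rows read. Two consecutive superstates have total probability greater than $\delta$. For $\delta\le1$, a node therefore has at most $2/\delta+1\le3/\delta$ superstates, and a pass reads at most $n(3/\delta)^\Delta$ rows.

One would expect the rounding errors to build up along a path. We will show that, with high probability, a single small decrease of $U$ outweighs all of them together.

### 3.2 Lowering the random inputs

Write $U_i=\sum_{j\ge1}B_{ij}2^{-j}$ with independent fair bits $B_{ij}$. Fix $p\in(0,1]$ and an integer $J\ge0$. Mark each position $(i,j)$ with $j>J$ independently with probability $p$. Let $B'$ be $B$ with the marked bits set to zero, and let $U'\le U$ be the resulting point.

The first lemma says that this change has little effect on the probability of an increasing event.

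**Lemma 1** *For every upward closed Borel set $E\subseteq[0,1]^n$,*

$$\Pr(U\in E)-\Pr(U'\in E)\le80\,p\,2^{-J/4}\sqrt n.$$

*Proof.* Put $\kappa=7p2^{-J/4}$. We may assume $\kappa\le1/11$, since otherwise the right side exceeds 1.

Consider one coordinate, drop its index, and let $\Phi$ be the distribution function of $U'$. For $x\in[0,1]$ we have $\Phi(x)-x=\Pr(U'\le x<U)$. Split this event according to the first position $j>J$ at which $B$ and $B'$ differ.

On the part belonging to $j$, that position is marked and $x<U\le x+2^{1-j}$. The part thus has probability at most $p\min(2^{1-j},1-x)$. Its probability is also at most $p\Phi(x)$, because, given $B'$, the probability that $B_j\ne B'_j$ is either $0$ or $p/(1+p)$. Using $\min(y,z)\le y^{1/4}z^{3/4}$ and summing over $j>J$ gives

$$\Phi(x)-x\le\kappa\min(\Phi(x),1-x)^{3/4}.\tag{1}$$

Let $\phi(x)=\min(x,1-x)^{3/4}$. If $\Phi(x)\le2x$, the right side of (1) is at most $2\kappa\phi(x)$. Otherwise (1) gives $\Phi(x)/2\le\kappa\Phi(x)^{3/4}$, so $\Phi(x)\le16\kappa^4$. In both cases

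$$\Phi(x)\le\psi(x):=x+2\kappa\phi(x)+16\kappa^4.$$

The function $\psi$ is concave, with $\psi(0)<1<\psi(1)$. It therefore increases until it reaches 1 at some point $x^*$, and stays at least 1 afterwards. Thus $\min(1,\psi)$ is the distribution function of a law $\nu$ on $[0,1]$. The coordinates of $U'$ are independent and each stochastically dominates $\nu$, so $\Pr(U'\in E)\ge\nu^n(E)$.

It remains to compare $\nu$ with the uniform law. It has an atom of mass $16\kappa^4$ at zero, density $1+2\kappa\phi'$ on $(0,x^*)$, and no mass above $x^*$. The inequality $1-x^*\le2\kappa(1-x^*)^{3/4}+16\kappa^4$ implies $1-x^*\le256\kappa^4$. Since $|\sqrt y-1|\le|y-1|$ and $\int_0^1(\phi')^2=9\sqrt2/8$, the squared Hellinger distance satisfies

$$\int\bigl(\sqrt{d\nu}-\sqrt{dx}\bigr)^2\le16\kappa^4+\tfrac{9\sqrt2}{2}\kappa^2+256\kappa^4\le9\kappa^2.$$

This quantity is subadditive over products, and its square root bounds total variation distance. Hence $\nu^n(E)\ge\Pr(U\in E)-3\kappa\sqrt n$. ∎

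The second lemma says that the same change is likely to take us out of any small set. We use the small-set expansion theorem, a consequence of hypercontractivity.

**Theorem 2 (Bonami 1970; see O'Donnell 2014, Chapter 9)** *Let $(B_j,\tilde B_j)$ be independent pairs of fair bits, each pair having correlation $\rho\in[0,1]$. If $\Pr(B\in E)=\alpha$, then $\Pr(B\in E,\ \tilde B\in E)\le\alpha^{2/(1+\rho)}$.*

The usual statement is for finitely many bits. It extends to countably many by approximating $E$ in measure with events that depend on finitely many.

**Lemma 2** *Let $E_1,\dots,E_r$ be disjoint Borel subsets of $[0,1]^n$, each of volume at most $\delta$, and let $E'_1,\dots,E'_r$ be any disjoint Borel sets. Then*

$$\Pr(U\in E_i\text{ and }U'\in E'_i\text{ for some }i)\le(2^{nJ}\delta)^{p/2}.$$

*Proof.* Given $B'$, draw a conditionally independent copy $\tilde B$ of $B$, and let $\tilde U$ be the corresponding point. At most one $E_i'$ contains $U'$. Conditioning on $B'$ and applying the Cauchy–Schwarz inequality, we see that the square of the probability in question is at most

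$$\sum_i\Pr(U\in E_i,\ \tilde U\in E_i).\tag{2}$$

The pairs of bits of $B$ and $\tilde B$ at different positions are independent. At the $nJ$ leading positions the two bits agree. At any other position they are fair bits that differ with probability

$$\frac{1+p}{2}\cdot\frac{2p}{(1+p)^2}=\frac p{1+p}.$$

Their correlation is therefore $\rho=(1-p)/(1+p)$, for which $2/(1+\rho)=1+p$.

Condition on the leading bits. The conditional probabilities $\alpha_i$ of the events $U\in E_i$ are at most $2^{nJ}\delta$ and sum to at most 1. By Theorem 2, the conditional value of (2) is at most $\sum_i\alpha_i^{1+p}\le(2^{nJ}\delta)^p$. ∎

### 3.3 Accuracy of the bounds

**Theorem 3** *Let $0<\eta\le1$, and put*

$$\ell=\log(2n/\eta),\qquad\theta=\frac{160\,\ell}{\eta\sqrt n},\qquad\delta=(1+\theta)^{-11n}.$$

*In a positive network with at most $n$ nodes, of any in-degree, the two passes satisfy*

$$\Pr\bigl(\underline X_v(U)<x\le\overline X_v(U)\bigr)\le2\eta$$

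*for every node $v$ and state $x$.*

*Proof.* Consider the lower pass. Say that node $v$ *fails* if $Z_v(U)$ and $X_v(U')$ lie in the same superstate and that superstate has more than one state. Each such superstate contains $Z_v(U)$ with probability at most $\delta$. By Lemma 2, $v$ fails with probability at most $(2^{nJ}\delta)^{p/2}$.

We claim that if no node fails, then

$$\underline X_v(U)\ge X_v(U')\quad\text{for all }v.\tag{3}$$

Suppose (3) holds for the parents of $v$. Monotonicity of $f_v$ and $U\ge U'$ give $Z_v(U)\ge X_v(U')$. If these two states lie in different superstates, then even the least state of the higher superstate exceeds $X_v(U')$. If they lie in the same superstate, it is a singleton, and rounding changes nothing. This proves the claim.

Apply Lemma 1 to the set $\{u:X_v(u)\ge x\}$. Together with (3) and $\underline X_v\le X_v$, it yields

$$\Pr\bigl(\underline X_v(U)<x\le X_v(U)\bigr)\le80p2^{-J/4}\sqrt n+n(2^{nJ}\delta)^{p/2}.$$

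Each term on the right is at most $\eta/2$ provided that

$$p2^{-J/4}\le\frac{\ell}{\theta n}\qquad\text{and}\qquad\log\frac1\delta\ge nJ+\frac{2\ell}p.\tag{4}$$

If $\theta\le1$, take $J=0$ and $p=\ell/(\theta n)=\eta/(160\sqrt n)$. Then $nJ+2\ell/p=2n\theta\le2n\log(1+\theta)$.

If $\theta>1$, take $J=\lceil4\log\theta\rceil$ and $p=\min(1,\ell/n)$. From $1/\eta\le\theta\sqrt n$ we get $\ell\le2n+\log\theta$, and so

$$nJ+2\ell/p\le n(4\log\theta+1)+4n+2\log\theta\le11n\log(1+\theta).$$

Thus (4) holds in both cases.

The argument used only the monotonicity of the $f_v$ and the bound $\delta$ on superstates that are not singletons. Reversing all state orders and replacing $u$ by $1-u$ therefore gives $\Pr(X_v(U)<x\le\overline X_v(U))\le\eta$ as well. ∎

### 3.4 Tradeoff resolution by cases

We now prove the upper bound of Theorem 1. List the switches in ancestral order as $V_1=D,V_2,\dots,V_t$, with $M_1,\dots,M_t$ states.

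For each joint state $c$ of the switches, form a network $\mathcal N_c$ by deleting all arcs that leave switches. A former child of $V_j$ uses the rows in which $V_j=c_j$. Each $\mathcal N_c$ is positive. Run both passes on each of these networks, with $\eta=\varepsilon/(8s)$ in Theorem 3.

Call $u$ *settled* if, for every $c$, the two bounds in $\mathcal N_c$ coincide at $u$ for each of $V_2,\dots,V_t$ and $T$. The bounds for $V_j$ depend on $c$ only through $c_1,\dots,c_{j-1}$. For each such prefix, Theorem 3 shows that they differ with probability at most $2\eta(M_j-1)$. The unsettled points therefore have volume at most

$$2\eta\Bigl(\sum_{j=2}^tM_1\cdots M_{j-1}(M_j-1)+M_1\cdots M_t\Bigr)\le4s\eta=\varepsilon/2,$$

because the sum telescopes.

Fix a value of $D$ and evaluate the original network on a settled input $u$, using the functions $f_v$. If $c_1,\dots,c_{j-1}$ are the actual values of the earlier switches, then $V_j$ takes its actual value in $\mathcal N_c$, and the coinciding bounds reveal it. In this way the rows read determine $V_2,\dots,V_t$ in turn, and then $T$.

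Integrate, over the settled points, the difference between the values of $T$ under the two decisions. The result is within $\varepsilon/2$ of $I$, so it has the correct sign whenever $|I|\ge\varepsilon$.

By (4) we have $1/\delta\ge2n/\eta\ge\max(3,2sn)$. The number of rows read is thus at most

$$2sn(3/\delta)^\Delta\le\delta^{-(2\Delta+1)}=(1+\theta)^{11(2\Delta+1)n}.$$

Finally put $z=s/\varepsilon$, so that $\theta=1280z\log(16nz)/\sqrt n$, and assume $n\ge16$. If $z\le n$, then $\theta\le3840\lambda$. If $z>n$, then $\lambda\ge\sqrt z\ge4$ and $\theta\le3840z^2\le3840\lambda^4$. In either case $\log(1+\theta)=O(\log(1+\lambda))$, which completes the proof of the upper bound.

## 4 Tradeoffs without short certificates

The lower bound holds even for a procedure that is told which rows are best to read.

**Theorem 4** *There are absolute constants $c_1,n_0>0$ with the following property. For $n\ge n_0$, $s\ge2$, and $0<\varepsilon\le1/4$, there is a QPN with at most $n$ nodes, in-degree at most two, and switch size at most $s$, in which at most two arcs are negative and the rest are positive. It has a quantification $\mathcal N$ with $I=\varepsilon$ such that, for every set $\mathcal R$ of at most $(1+\lambda)^{c_1n}$ rows, some quantification agrees with $\mathcal N$ on $\mathcal R$ and has $I\le-\varepsilon$.*

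Taking $\mathcal R$ to be the rows that a procedure reads on $\mathcal N$ gives the lower bound of Theorem 1.

### 4.1 Motivation and parameters

The network computes a sum of random digits twice. One computation is direct. The other passes through tables in which each row is used only rarely, and an unread row could lower its output by one without violating any sign. Further nodes accumulate these unit losses, and a switch compares the two sums.

Assume throughout that $n$ exceeds a sufficiently large absolute constant. Put

$$h=\Bigl\lfloor\frac{\log n}8\Bigr\rfloor,\qquad\sigma=\lfloor s/2\rfloor,\qquad\mu=\frac{sh}{60\,\varepsilon\sqrt n}.$$

If $\mu\ge2$, let $g=1$ and $m=\lfloor\mu\rfloor$. Otherwise let $g=\lceil2/\mu\rceil\le4/\mu$ and $m=2$. In both cases $m\le g\mu$ and $gh\le30\sqrt n$. Set

$$L=gh,\qquad b=\Bigl\lfloor\frac n{16gh}\Bigr\rfloor\ge\frac n{32gh}.$$

Since $\sigma\ge s/3$,

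$$\sigma L\ge20\,\varepsilon m\sqrt n.\tag{5}$$

We also need the estimate

$$\varepsilon\,m^{hb}\ge(1+\lambda)^{c_1n}.\tag{6}$$

To check it, note that $m^{1/g}\ge(1+\mu)^{1/8}$. For $\mu\ge2$ this follows from $m^2\ge1+\mu$, and for $\mu<2$ from $m^{1/g}\ge2^{\mu/4}$ and $4^\mu\ge1+\mu$. Hence $m^{hb}\ge(1+\mu)^{n/256}$. For large $n$ we also have

$$1/\varepsilon\le30\mu\sqrt n\le\mu n/512\le(1+\mu)^{n/512}.$$

So $\varepsilon m^{hb}\ge(1+\mu)^{n/512}$. Since $\mu\ge\lambda/960$, we have $1+\lambda\le(1+\mu)^{960}$, and (6) follows.

### 4.2 The network

**Digits.** There are $g$ groups of roots. Each group has $2h$ blocks, and each block has $b$ roots, called digits, which are uniform on $\{0,\dots,m-1\}$. A node $S$ holds the sum of all $2ghb\le n/8$ digits. Here and below, a sum with positive coefficients is computed by a chain of deterministic nodes with at most two parents each.

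The variance of $S$ is at most $nm^2/12$. By Chebyshev's inequality, $S$ lies with probability at least $11/12$ among at most $3m\sqrt n$ consecutive integers. By (5), these can be covered by $\lceil3/(20\varepsilon)\rceil\le3/(10\varepsilon)$ intervals of $\sigma L$ integers each. Hence there is an integer $a$ with

$$\Pr(a\le S<a+\sigma L)\ge3\varepsilon.\tag{7}$$

**Decoders.** Within one group, number the digits $A_0,\dots,A_{2hb-1}$, and put $W=m^{2hb}$. For a set $K$ of blocks of the group, define

$$S_K=\sum A_i,\qquad X_K=\sum m^iA_i,\qquad Y_K=\sum(W-m^i)A_i,$$

where each sum runs over the digits in those blocks. All the coefficients are positive.

The network contains $X_K$ and $Y_K$ for every single block. By adding these, it obtains $X_K$ and $Y_K$ for every set $K$ of $h$ blocks. For each set of $h$ blocks it also has a *decoder*

$$G_K=\lfloor(X_K+Y_K)/W\rfloor,$$

whose parents are $X_K$ and $Y_K$. The decoder takes the value $S_K$. Since $X_K$ determines all $hb$ digits in $K$, each row of a decoder is used with probability at most $m^{-hb}$.

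**Recombination.** For $h<|K|\le2h$, the network computes

$$G_K=\Bigl\lfloor\frac1{|K|-1}\sum_{j\in K}G_{K\setminus\{j\}}\Bigr\rfloor.\tag{8}$$

Because $\sum_{j\in K}S_{K\setminus\{j\}}=(|K|-1)S_K$, again $G_K=S_K$. A node $\tilde S$ adds up, over the $g$ groups, the node $G_K$ for the set of all $2h$ blocks. Thus $\tilde S=S$ in $\mathcal N$.

**Comparison.** Let

$$V=\min\bigl(\sigma-1,\ \max(0,\lfloor(S-a)/L\rfloor)\bigr),\qquad H=\mathbf 1[\tilde S\ge a+LV].$$

The arc from $V$ to $H$ is negative. When $\tilde S=S$, we have $H=\mathbf 1[S\ge a]$.

**The tradeoff.** Let $H'=\min(D,H)$ and $\beta=\Pr(S\ge a)-\varepsilon$, which lies in $[0,1]$ by (7). Set

$$\Pr(T=1\mid H',D)=\max\bigl(H',\ \beta(1-D)\bigr).$$

The decision acts on $T$ positively through $H'$ and negatively along the direct arc. We have

$$I=\Pr(H=1)-\beta,\tag{9}$$

so $I=\varepsilon$ in $\mathcal N$.

**States and size.** The node $V$ has $\sigma$ states, and $H$ and $H'$ are binary. Every other deterministic node has as its states the integers from the least to the greatest value of its function over all parent configurations, except that each decoder also receives the state $-1$.

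All arcs other than $V\to H$ and $D\to T$ are positive, so the switch size is $2\sigma\le s$. The digits and the chains for $S$ and for the single blocks use at most $4(n/8)$ nodes. Each set $K$ with $|K|\ge h$ uses at most $2h$ more. The total is at most

$$n/2+2gh\,4^h+g+5\le n/2+60n^{3/4}+30\sqrt n+5\le3n/4.$$

### 4.3 Reversing the tradeoff

By (6), it suffices to treat sets $\mathcal R$ with $|\mathcal R|\le\varepsilon m^{hb}$. We change only the decoders. If the row of a decoder for parent values $(x,y)$ is not in $\mathcal R$, its output becomes $\lfloor(x+y-1)/W\rfloor$.

The new tables respect the signs. If $(x,y)\le(x',y')$ are distinct configurations, then $x'+y'-1\ge x+y$. The output at $(x',y')$ is therefore at least $\lfloor(x+y)/W\rfloor$, which is at least the output at $(x,y)$. This holds whichever of the two rows belong to $\mathcal R$.

Compare the two quantifications on the same digits. The nodes $X_K$, $Y_K$, $S$, and $V$ are unchanged, while $\tilde S$ and $H$ can only decrease.

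The probability that some decoder uses a row in $\mathcal R$ is at most $|\mathcal R|m^{-hb}\le\varepsilon$. Suppose that none does. We claim that

$$G_K\le S_K-(|K|-h+1)\qquad\text{for }h\le|K|\le2h.\tag{10}$$

For $|K|=h$ this holds because $X_K+Y_K=WS_K$. For larger $K$, put $r=|K|-h\ge1$. By (8) and induction,

$$G_K\le\Bigl\lfloor S_K-\frac{|K|}{|K|-1}\,r\Bigr\rfloor\le S_K-r-1,$$

which proves (10). Summing over the groups gives $\tilde S\le S-L$.

If in addition $a\le S<a+\sigma L$, then $a+LV>S-L\ge\tilde S$, so $H$ changes from 1 to 0. By (7), this happens with probability at least $3\varepsilon-\varepsilon$. Equation (9) now gives $I\le\varepsilon-2\varepsilon=-\varepsilon$. This proves Theorem 4, and with it Theorem 1. ∎

## 5 Consequences

The corollaries below keep the setting of Section 2, with $n$ sufficiently large and $\varepsilon\le1/4$.

### 5.1 The number of competing influences

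**Corollary 1** *Fix $\Delta\ge2$. Let $t\ge1$ and $2^t\le\varepsilon\sqrt n/\log n$. For QPNs of in-degree at most $\Delta$ with at most $t$ non-positive arcs, each leaving a binary node, the worst-case number of rows needed when $|I|\ge\varepsilon$ is $n^{\Theta(2^t\sqrt n/\varepsilon)}$.*

*Proof.* The switch size is at most $2^{t+1}$, which gives the upper bound.

For the lower bound, take $s=2^t$ in Section 4 and replace $V$ by its binary digits. Write $R_0=S-a$ and $\tilde R_0=\tilde S-a$. For $j=1,\dots,t-1$, put $L_j=2^{t-1-j}L$ and add the four nodes

$$V_j=\mathbf 1[R_{j-1}\ge L_j],\qquad \bar V_j=1-V_j,$$

$$R_j=R_{j-1}-L_j+L_j\bar V_j,\qquad\tilde R_j=\tilde R_{j-1}-L_j+L_j\bar V_j.$$

Then $\sum_jL_jV_j=LV$, so $H=\mathbf 1[\tilde R_{t-1}\ge0]$ is the same function of $S$ and $\tilde S$ as before. The negative arcs are $D\to T$ and the $t-1$ arcs $V_j\to\bar V_j$. Fewer than $n/4$ nodes have been added, and Section 4.3 applies unchanged. ∎

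The same proof works if the bound on $2^t$ is relaxed by any constant factor.

### 5.2 The number of superstates

**Corollary 2** *Suppose that $D$ is the only switch and that $|I|\ge\varepsilon\ge(\log n)/\sqrt n$. In the worst case, $n^{\Theta(\sqrt n/\varepsilon)}$ superstates per node are necessary and sufficient for the dominance policy to resolve the tradeoff. Sufficiency holds for any in-degree, and necessity already for in-degree two.*

*Proof.* There are four abstract networks, giving a lower and an upper bound for each value of $D$. Theorem 3 with $\eta=\varepsilon/8$ makes each of the two intervals at most $\varepsilon/4$ wide, which proves sufficiency.

For necessity, use the network of Theorem 4 with $s=2$, omitting the constant node $V$. All its arcs have decisive signs, so the dominance policy depends only on rows in which each parent is at an endpoint of a superstate. If each node has at most $k$ superstates, the four networks depend on at most $4n(2k)^2$ rows. Their bounds remain valid for every quantification that agrees on those rows. Resolution therefore requires $16nk^2>(1+\lambda)^{c_1n}$. ∎

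### 5.3 State spaces of limited size

**Corollary 3** *Fix $\Delta\ge2$, $s=2$, and $\varepsilon=1/4$. If every node is further restricted to at most $M$ states, where $M\ge n^9$, the worst-case number of rows needed is $\min(M,n^{\sqrt n})^{\Theta(1)}$.*

*Proof.* There are at most $nM^\Delta$ rows in all. Together with Theorem 1, this gives the upper bound.

For these parameters, Section 4 has $m=2$. Sections 4.2 and 4.3 remain valid for any smaller positive value of $b$, and show that more than $2^{hb}/4$ rows are needed. No node of that network has more than $n^2W=n^24^{hb}$ states.

Choose the largest $b$, not exceeding its original value, for which $n^24^{hb}\le M$. If this is the original value, the bound is $n^{\Omega(\sqrt n)}$. Otherwise $4^{hb}>Mn^{-9/4}\ge M^{3/4}$, and the bound is at least $M^{3/8}/4$. ∎

In this setting, then, the worst-case cost grows as a power of the number of states until that number reaches $n^{\Theta(\sqrt n)}$, and it remains $n^{\Theta(\sqrt n)}$ from there on.

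## 6 Discussion

For bounded in-degree, we have determined up to a constant in the exponent how many rows are needed to resolve a tradeoff with certainty. No schedule of node reductions, refinement heuristic, or scheme for reusing bounds can avoid the lower bound, because every small set of rows is consistent with both answers. For the same reason, it applies to randomized methods that never err. Certainty is essential: forward sampling (Henrion 1988) finds the sign with error probability $\gamma\le 1/3$ after reading $O(n\varepsilon^{-2}\log(1/\gamma))$ rows.

Wellman and Liu (1994) note the absence of an analysis that relates the degree of refinement to accuracy. Theorem 3 and Corollary 2 supply one for the dominance policy. Earlier hardness results for tradeoffs and monotonicity (Liu & Wellman 1998a; van der Gaag, Bodlaender, & Feelders 2004) concern computation from complete tables. Renooij and van der Gaag (2002) propose quantifying a QPN in stages, and Theorem 4 limits what any such partial quantification can establish in the worst case.

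The closest earlier bounds that we know, among those independent of the number of states, come from numerical integration. When $D$ is the only switch, $T$ is a monotone function of $n$ uniform inputs under each decision. Papageorgiou's (1993) bound for monotone integrands then gives $(O(n/\varepsilon))^n$ rows. Hinrichs, Novak, and Woźniakowski (2011) show that a deterministic method with error $\varepsilon$ on all monotone integrands needs at least $2^n(1-2\varepsilon)$ evaluations. For bounded in-degree and fixed $\varepsilon$, access to the individual tables brings the cost below this exponential barrier. Our lower bound follows their general plan of exhibiting two instances that agree on everything read, but must do so with tables that have only two arguments. For the chain-like case of monotone branching programs, Meka and Zuckerman (2013) obtain upper and lower approximations of polynomial width by merging states.

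Bounds of a similar form occur in learning theory. Extending Bshouty and Tamon (1996), Blais et al. (2015) learn Boolean circuits with $t$ negations in time $n^{O(2^t\sqrt n/\varepsilon)}$, and prove a query lower bound of $2^{\Omega(2^t\sqrt n/\varepsilon)}$ for a range of parameters. Their task is to approximate an entire function, with randomization allowed, so those bounds do not transfer to ours. Our splitting into monotone cases, and our amplification of small losses over independent groups, have counterparts in their work.

Two further ingredients come from circuit and proof complexity. The deterministic positive part of our network is a monotone real circuit in the sense of Pudlák (1997). Encoding an input by two monotone sums that order each level in opposite ways is Rosenbloom's (1997) device for computing slice functions. Recurrence (8) is the familiar derivation of clique inequalities by integer rounding (Chvátal 1973). Here it supplies the factor $\log n$ in the exponent, which matches the union bound over nodes in Theorem 3.

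Our bounds differ by a factor of order $\Delta$ in the exponent, so the dependence on a growing in-degree remains open. We have also not treated evidence, or the time needed to evaluate the abstract networks.
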